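\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\def\CC{\mathcal{C}}
\def\II{\mathcal{I}}
\def\OPT{\mathrm{OPT}}
\def\kl{\mathrm{kl}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal Limits and Guarantees for Supervised Graph Summarization via Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervised graph summarization asks for a fraction $\kappa$ of the vertices of a labeled graph dataset whose induced subgraphs have maximum mutual information with the label. Neshatfar, Magner and Yasaei Sekeh showed that this problem is NP-hard. We determine how well it can be approximated on datasets of $m$ graphs, with $m$ polynomial in the number of vertices. For every fixed $\kappa$ we give a deterministic polynomial-time $O(m^{3/2})$-approximation. We show that the exponent is optimal: for every $\varepsilon>0$ and every small enough fixed $\kappa$, approximation within $m^{3/2-\varepsilon}$ is NP-hard. When the classes are equally frequent, the best ratio is $\Theta(m)$ for every fixed $\kappa$, unless $\mathrm{P}=\mathrm{NP}$. Finally, for small $\kappa$ it is NP-hard to retain $m^{-1+\varepsilon}$ bits even when some summary determines the label. The hardness results use binary labels and no vertex attributes.
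\end{abstract}

\section{Introduction}
Classifying large graphs is costly, and one remedy is to discard most of their vertices first. When the graphs share a set of $n$ vertices, one subset can be chosen for the whole dataset. Neshatfar, Magner and Yasaei Sekeh~\cite{NMS} proposed to keep the $\kappa n$ vertices whose induced subgraph has the greatest mutual information (MI) with the class label. Their Theorem~1 says that the decision version is NP-hard, even with query access to the data distribution.

They also assert that their reduction from clique gives hardness of approximation within a constant factor. That step needs a different argument. The proof adds up the MI of edges that are only conditionally independent. In their instances, the MI of a summary with $j$ informative edges actually increases strictly with $j$ and tends to one bit. NP-hardness therefore survives with a corrected threshold, but a bounded number of edges is already nearly optimal.

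The strongest earlier inapproximability result that we know for this objective is due to Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{Chen}. It concerns feature selection, which is the case of edgeless graphs with vertex attributes. Assuming the exponential time hypothesis, it excludes a ratio of $n^{1/\mathrm{poly}(\log\log n)}$. For the related problem of fitting a junta, Blanc, Koch, Strassle and Tan~\cite{BKST} give a randomized NP-hardness reduction with error $0$ against error $1/3$. We know of no earlier approximation guarantee for the summarization problem on general datasets.

{\bf Goals:} This paper addresses three questions, in terms of the number $m$ of samples.
\begin{itemize}
\item \emph{How much information can an efficient summarizer be forced to lose?} The earlier results on MI leave room for an approximation ratio of $n^{o(1)}$.
\item \emph{Is there a method that matches this limit?} It must cope with data in which no small group of edges is informative.
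\item \emph{How does the answer depend on the compression ratio?} The hardest instances might require very strong compression.
\end{itemize}

{\bf Contributions:} In Section~\ref{sec:hard} we prove NP-hardness of approximation within $m^{3/2-\varepsilon}$ for small $\kappa$, and within $\Omega(m)$ for balanced classes and every $\kappa$. We also prove a gap of one bit against $m^{-1+\varepsilon}$ for small $\kappa$, and of one bit against any inverse polynomial in $n$ for every $\kappa$. In the query model of~\cite{NMS}, no finite ratio is achievable unless $\mathrm{P}=\mathrm{NP}$.

In Section~\ref{sec:method} we give an algorithm with the matching ratios $O(m^{3/2})$ and $O(m)$. In Section~\ref{sec:ratio} we treat balanced binary datasets without label noise. There the information that can be guaranteed efficiently is $m^{-1+\Theta(1/\log(1/\kappa))}$ as $\kappa\to0$.

Several ingredients come from earlier work. Hiding a label in a parity is the device of~\cite{Chen}, whose MI calculation we reuse. Parities of set cover instances appear in~\cite{KST}, and secret sharing of a label appears in~\cite{Hirahara}. Our query-model result is a simple instance of these ideas. The covering problem we start from is essentially Kortsarz's Min-Rep~\cite{Kortsarz}, and we amplify its gap with Zuckerman's dispersers, as he did for clique~\cite{Zuckerman}. Our algorithms are in the spirit of the partial identification method of Wigderson and Yehudayoff~\cite{WY}. The exponent $3/2$ comes from two further ingredients: a construction with nearly equal class frequencies, and a decision tree that preserves a constant fraction of the discrepancy between classes.

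\section{Limitations of our results}
The compression ratio and the label set are fixed, as in the optimization problem of~\cite{NMS}. The exponent $3/2$ is the best one that holds for all fixed $\kappa$. We do not determine the exponent for unbalanced data at an individual $\kappa$. The ratios $O(m^{3/2})$ and $O(m)$ are proved for $m\le n^A$ with $A$ fixed. For unrestricted $m$ we lose a factor $m^{\varepsilon}$ and use quasi-polynomial time. Our algorithms optimize empirical MI, and we make no claim about generalization. Our reductions use edges, so they do not settle plain feature selection.

\section{Problem formulation and hardness}\label{sec:hard}
{\bf Supervised graph summarization} Fix a rational $\kappa\in(0,1)$ and a finite label set $\CC$. A dataset is a list of $m$ samples $(G_i,X_i,C_i)$, with repetitions written out. Here $G_i$ is a graph on a common set $V$ of $n$ vertices, $X_i$ lists its vertex attributes, and $C_i\in\CC$. For $U\subseteq V$, let $Z_i[U]=(G_i[U],X_i[U])$ be the induced attributed subgraph. With $i$ uniform in $[m]$, define
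\[
\II(U)=I(Z_i[U];C_i),\qquad \OPT=\max_{|U|\le\kappa n}\II(U).
\]
We use natural logarithms, so one bit is $\ln2$. The number $e^{m\II(U)}$ is a rational of polynomial bit length, so values of $\II$ can be compared in polynomial time.

A dataset is \emph{balanced} if all labels are equally frequent. It is \emph{noiseless} if equal attributed graphs have equal labels. The uniform distribution on a dataset can be sampled and queried efficiently, so hardness for datasets implies hardness in the model of~\cite{NMS}.

{\bf Two estimates} A \emph{$U$-cell} is a maximal set of indices $i$ with the same value of $Z_i[U]$. An \emph{atom} is a $V$-cell. Let $\pi_c$ be the frequency of label $c$, and discard labels that never occur. The \emph{discrepancy} of $S\subseteq[m]$ is
\[
F_c(S)=|\{i\in S:C_i=c\}|-\pi_c|S|.
\]
We have $\II(U)=\sum_S\frac{|S|}{m}D_{KL}(P_{C\mid S}\|P_C)$, where $S$ ranges over the $U$-cells. Bounding KL divergence by $\chi^2$ divergence gives
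\begin{equation}\label{eq:upper}
\II(U)\le\sum_{c}\ \sum_{U\text{-cells }S}\frac{F_c(S)^2}{m\pi_c|S|}.
\end{equation}
For binary labels we write $F=F_1$ and $\pi=\pi_1$. The right side is then $\sum_S F(S)^2/(m\pi(1-\pi)|S|)$.

Conversely, let $S$ be a nonempty union of $U$-cells in which label $c$ has frequency $p$. Then
\begin{equation}\label{eq:lower}
\II(U)\ge\frac{|S|}{m}\kl(p,\pi_c)\ge\frac{F_c(S)^2}{2m|S|\max(p,\pi_c)},
\end{equation}
where $\kl$ is the binary KL divergence. The first inequality is data processing. The second is Taylor's theorem, since $\partial_x^2\kl(x,\pi_c)\ge1/x$.

{\bf A covering problem} All our reductions start from the following problem.

\begin{definition}[Bundle cover]
A bundle system on $V$ consists of disjoint nonempty sets $E_1,\dots,E_K$ of vertex pairs, called bundles. A set $U\subseteq V$ covers a bundle if it contains both vertices of some pair in it. The problem $\mathrm{Cover}(\kappa,s)$ is to distinguish two cases. In a Yes instance, some $U$ with $|U|\le\kappa n$ covers every bundle. In a No instance, every such $U$ covers at most $sK$ bundles.
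\end{definition}

We use the standard hardness of Label Cover, which follows from the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, in the regular form of~\cite{Feige}. There is an absolute $\alpha>0$ such that the following holds for each fixed $u\ge1$. An instance consists of a simple biregular bipartite graph of variables with degrees at most $5^u$, an alphabet of size $7^u$, and a nonempty set of allowed symbol pairs for each edge, called a constraint. It is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most a fraction $2^{-\alpha u}$ of the constraints.

We may assume that the graph is regular of bounded degree. To arrange this, replace each variable by as many copies as its degree, and join all copies of adjacent variables by the original constraint. Choosing one random copy of each variable shows that the optimal fraction is unchanged. Throughout, we may also assume that instances are sufficiently large.

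\begin{lemma}[Covering gap]\label{lem:cover}
For every $\kappa$ there is $s(\kappa)<1$ such that $\mathrm{Cover}(\kappa,s(\kappa))$ is NP-hard on instances with $K=\Theta(n)$. Moreover, $s(\kappa)\le\kappa^{\alpha'}$ for all small enough $\kappa$, where $\alpha'>0$ is absolute.
\end{lemma}
{\it Proof:} Take a regular Label Cover instance with $N$ variables, and put $\zeta=2^{-\alpha u}$. Let $V_0$ consist of all $(x,a)$ with $x$ a variable and $a$ a symbol. The bundle of a constraint $xy$ consists of the pairs $\{(x,a),(y,b)\}$ with $(a,b)$ allowed. A satisfying assignment gives $N$ vertices that cover all bundles.

In the No case, let $U\subseteq V_0$ have at most $2N$ vertices. At most $2N\zeta^{1/3}$ variables have more than $\zeta^{-1/3}$ symbols in $U$. By regularity, they meet at most a fraction $4\zeta^{1/3}$ of the constraints. Give each variable a random one of its symbols in $U$, if it has any. Every other covered constraint is then satisfied with probability at least $\zeta^{2/3}$, so these constraints form a fraction at most $\zeta^{1/3}$. Thus $U$ covers at most a fraction $5\zeta^{1/3}$ of the bundles.

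For small $\kappa$, take $u=\lfloor\log_7(1/\kappa)\rfloor$ and add unused vertices until $n=\lceil N/\kappa\rceil$. Then $\lfloor\kappa n\rfloor=N$, and $5\zeta^{1/3}\le\kappa^{\alpha'}$ for a suitable $\alpha'$.

For the remaining $\kappa$, fix $u$ with $5\zeta^{1/3}\le1/2$. Add $p=\lceil\kappa|V_0|/(1-\kappa)\rceil$ disjoint pairs of new vertices, each pair forming its own bundle. Add unused vertices until $n=\lceil(N+2p)/\kappa\rceil$, which is at least $|V_0|+2p$. The budget is now $N+2p$, which suffices in the Yes case. In the No case, a feasible $U$ with $|U\cap V_0|\le2N$ misses half of the at least $N/2$ old bundles. Any other feasible $U$ omits more than $N$ vertices of the new pairs, and so misses more than $N/2$ new bundles. Since $K=O(N)$, a constant fraction is missed either way. \qed

\medskip
A \emph{test} is a nonempty subset of $[K]$. We say that $U$ covers a test $\tau$ if it covers $E_j$ for every $j\in\tau$. We obtain short tests from Zuckerman's disperser theorem~\cite{Zuckerman}, which we use in the following form. For each $\delta>0$ there is a constant $b_\delta$ such that, for each fixed $s\in(0,1/2]$ and all large $\ell$, there is a polynomial-time computable map
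\[
\Gamma:\{0,1\}^{\ell}\times[t]\to\{0,1\}^{\ell'},\qquad t\le\frac{b_\delta\,\ell}{\log_2(1/s)},\qquad \ell'=\Omega(\ell),
\]
with $|\Gamma(Y\times[t])|\ge s2^{\ell'}$ whenever $|Y|\ge2^{\delta\ell}$.

\begin{lemma}[Short tests]\label{lem:tests}
For each $\delta\in(0,1)$ there is $s_\delta>0$ with the following property. For fixed $r$ and large $K$, one can construct in time polynomial in $K$ a list of $M\ge K^r$ tests of a common size $t$, with $M$ odd and $2^t\le M^\delta$, such that every set of at most $s_\delta K$ elements contains at most $M^\delta$ of the listed tests.
\end{lemma}
{\it Proof:} Apply the disperser theorem with $\delta/2$, and with $s$ so small that $t\le\delta\ell/2$. Put $s_\delta=s/3$. Choose $\ell=O(\log K)$ with $2^\ell>K^r$ and $2^{\ell'}\ge K$. For each input $y$, reduce the $t$ outputs $\Gamma(y,\cdot)$ modulo $K$, and enlarge the resulting set to size $t$ if needed.

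A set of at most $s_\delta K$ residues has at most $2s_\delta2^{\ell'}<s2^{\ell'}$ preimages in $\{0,1\}^{\ell'}$. It therefore contains fewer than $2^{\delta\ell/2}$ of the tests. Delete one test. Then $M=2^\ell-1$ is odd and $2^{\delta\ell/2}\le M^\delta$. \qed

\begin{theorem}[Hardness of approximate summarization]\label{thm:hard}
The following hold with binary labels and constant attributes, and with $m\le n^{O(1)}$ in (a)--(d).

For every $\varepsilon\in(0,1)$ there is $\kappa_0>0$ such that, for each fixed $\kappa\le\kappa_0$:
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $\OPT$ within a factor $m^{3/2-\varepsilon}$.
\item[(b)] On balanced noiseless datasets, it is NP-hard to distinguish $\OPT=\ln2$ from $\OPT\le m^{-1+\varepsilon}$.
\end{enumerate}
For every fixed $\kappa\in(0,1)$:
\begin{enumerate}
\item[(c)] There is $b>0$ such that, on balanced datasets, it is NP-hard to approximate $\OPT$ within a factor $bm$.
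\item[(d)] For every fixed $r$, on balanced noiseless datasets, it is NP-hard to distinguish $\OPT=\ln2$ from $\OPT\le n^{-r}$.
\item[(e)] For a distribution given by polynomial-time procedures that sample it and evaluate its probabilities, it is NP-hard to distinguish $\OPT=\ln2$ from $\OPT=0$.
\end{enumerate}
\end{theorem}
{\it Proof:} Start with a bundle system from Lemma~\ref{lem:cover}. For $\sigma\subseteq[K]$, let $G_\sigma$ be the graph with edge set $\bigcup_{j\in\sigma}E_j$. We use two facts. If $U$ covers $E_j$, then $G_\sigma[U]$ reveals whether $j\in\sigma$. If it does not, then toggling the membership of $j$ in $\sigma$ leaves $G_\sigma[U]$ unchanged.

For (a) and (b), put $\delta=\varepsilon/3$ and choose $\kappa_0$ so that $s(\kappa)\le s_\delta$ for all $\kappa\le\kappa_0$. Take the tests of Lemma~\ref{lem:tests} with $r=1$. In the No case, a feasible $U$ covers at most $M^\delta$ of them. We begin with the simpler construction.

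\emph{Part (b).} For each listed test $\tau$ and each $\sigma\subseteq\tau$, include the graph $G_\sigma$ with label $|\sigma|\bmod2$. We call this the \emph{parity dataset}. It is balanced and noiseless, and $m=M2^t\le M^{1+\delta}$. In the Yes case a feasible summary reveals $\sigma$, so $\OPT=\ln2$.

Let $(G,C)$ be a random sample and $T$ the index of its test. The label is independent of $T$. Given $T$, the summary determines the label if the test is covered. Otherwise it is independent of the label, by toggling. Hence
\begin{equation}\label{eq:parity}
\II(U)\le I(G[U],T;C)=I(G[U];C\mid T)=\frac{\#\{\text{tests covered by }U\}}{M}\,\ln2.
\end{equation}
In the No case this is at most $M^{\delta-1}\le m^{-(1-\delta)/(1+\delta)}\le m^{-1+\varepsilon}$.

\emph{Part (a).} We keep the cancellation of the parity dataset, but replace each sample by a large group with very small discrepancy. Write $M=2q-1$. For each listed test $\tau$ and each nonempty $\sigma\subseteq\tau$, include copies of $G_\sigma$ as follows:
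\begin{center}
\begin{tabular}{l|cc}
 & label $1$ & label $0$\\\hline
$|\sigma|$ even & $q$ & $q-1$\\
$|\sigma|$ odd & $q+1$ & $q$
\end{tabular}
\end{center}
Include also one \emph{special} sample, the edgeless graph with label $1$. Then $m\le M2^t(M+2)\le3M^{2+\delta}$.

Put $\pi=(2q+1)/(4q)$ and $\eta=1/(4q)$. Direct calculation gives
\[
q-\pi(2q-1)=\eta,\qquad (q+1)-\pi(2q+1)=-\eta,\qquad 1-\pi=M\eta.
\]
So, measured against $\pi$, the group of $(\tau,\sigma)$ has discrepancy $(-1)^{|\sigma|}\eta$. The special sample supplies the term $\eta$ for each of the $M$ pairs $(\tau,\emptyset)$. These terms sum to zero, so $\pi$ is indeed the frequency of label $1$. For the $U$-cell $S$ with summary $H$ we obtain
\begin{equation}\label{eq:cancel}
F(S)=\eta\sum_{\tau}\ \sum_{\sigma\subseteq\tau:\ G_\sigma[U]=H}(-1)^{|\sigma|}.
\end{equation}
Note that $1/2<\pi\le3/4$.

In the Yes case, take $U$ covering all bundles. The special sample is alone in its cell, so \eqref{eq:lower} gives $\OPT\ge\ln(4/3)/m\ge1/(4m)$.

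In the No case, let $U$ be feasible. By toggling, the inner sum in \eqref{eq:cancel} vanishes for every uncovered test. Therefore
\[
\sum_{U\text{-cells }S}|F(S)|\le\eta M^\delta2^t\le\tfrac12M^{2\delta-1}.
\]
Every cell contains a whole group, and so has at least $M$ samples. This includes the cell of the special sample: some test contains the index $j$ of an uncovered bundle, and then $G_{\{j\}}[U]$ is edgeless. Since $\pi(1-\pi)\ge3/16$, estimate \eqref{eq:upper} gives
\[
\II(U)\le\frac{16}{3mM}\Big(\sum_S|F(S)|\Big)^2\le\frac{4}{3m}M^{4\delta-3}.
\]
The two cases differ by a factor of at least $\frac3{16}M^{3-4\delta}\ge\frac3{16}(m/3)^{(3-4\delta)/(2+\delta)}$. The last exponent is at least $3/2-11\delta/4>3/2-\varepsilon$, which proves (a).

\emph{Part (c).} For each $j$, include $G_{\{j\}}$ and its complement, each once with label $0$ and once with label $1$. Add the edgeless graph with label $1$ and the complete graph with label $0$. This dataset is balanced, and $m=4K+2$. If $U$ covers all $K\ge2$ bundles, the edgeless sample is alone in its cell. Thus $\OPT\ge(\ln2)/m$ in the Yes case.

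In the No case, a feasible $U$ misses at least $\beta K$ bundles, where $\beta=1-s(\kappa)$. Only the cells of the edgeless and complete samples can have nonzero discrepancy. Each has $|F|\le1/2$ and at least $2\beta K$ samples. By \eqref{eq:upper}, $\II(U)\le1/(\beta Km)$. The gap is $\beta K\ln2=\Omega(m)$.

\emph{Part (d).} Fix $w$ with $s(\kappa)^w\le s_{1/2}$. Apply Lemma~\ref{lem:tests} to the ground set $[K]^w$, with $\delta=1/2$ and $M\ge n^{2r}$. Replace each test by the set of all entries of its tuples, enlarged to size $wt$, and form the parity dataset. Its size $M2^{wt}$ is polynomial, and the Yes case is as before. In the No case, the tuples of covered bundles have density at most $s_{1/2}$ in $[K]^w$. So at most $M^{1/2}$ tests are covered, and \eqref{eq:parity} gives $\OPT\le M^{-1/2}\le n^{-r}$.

\emph{Part (e).} Use the parity construction with the single test $[K]$. A labeled graph has probability $2^{-K}$ if it is a union of bundles with the correct parity, and probability $0$ otherwise. This distribution is easy to evaluate and to sample. The Yes case is as before, and \eqref{eq:parity} gives $\OPT=0$ in the No case. \qed

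\section{Graph summarization via decision trees}\label{sec:method}
We now match parts (a) and (c) of Theorem~\ref{thm:hard}. We first let the retained vertices depend adaptively on the sample. We then show that one branch of this process is a good summary on its own.

\subsection{Preliminaries: a tree that preserves discrepancy}
Assume that $\ln m\le n^{1/3}$ and that $n$ is large in terms of $\kappa$. Put
\[
\theta=n^{-1/2},\qquad h=\Big\lfloor\frac{2\ln m}{\ln n}\Big\rfloor,\qquad Q=\Big\lceil\frac{8(h+1)}{\kappa}\Big\rceil,\qquad\Lambda=3(2Q^2)^h.
\]
If $m\le n^A$, then $\Lambda$ is bounded in terms of $A$ and $\kappa$. Divide $V$ into $Q$ \emph{blocks} of nearly equal size. A \emph{window} is a union of two distinct blocks. Every vertex pair lies in a window.

Fix a label $c$ and write $F=F_c$. For a union of atoms $S$, let $\Phi(S)$ be the sum of $|F(S')|$ over the atoms $S'\subseteq S$. Write $\Phi_c=\Phi([m])$.

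We grow a tree whose nodes are nonempty unions of atoms, starting from the root $[m]$. To \emph{query} $B\subseteq V$ at a node $S$ is to split $S$ into children according to the value of $Z_i[B]$. At a node $S$, apply the first available rule.
\begin{enumerate}
\item If $|F(S)|\ge\Phi(S)/3$, make $S$ a leaf.
\item If some vertex pair splits $S$ into parts of size at most $(1-\theta)|S|$, query it and continue at every child.
\item Otherwise every pair $e$ has a \emph{dominant} value of $Z_i[e]$, taken by more than $(1-\theta)|S|$ indices of $S$. For a window $B$, let $S_B$ consist of the indices in $S$ with a nondominant value on some pair in $B$. Query a window that maximizes $\Phi(S_B)$. The set $S\setminus S_B$, if nonempty, is a single child; make it a leaf. Continue at the other children.
\end{enumerate}
For a leaf $S$, let $U_S$ be the union of the sets queried on the path to it. Then $S$ is a union of $U_S$-cells.

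\begin{lemma}[Discrepancy preservation]\label{lem:tree}
The tree can be built in polynomial time, every leaf satisfies $|U_S|\le\kappa n$, and
\[
\sum_{\text{leaves }S}|F(S)|\ge\Phi_c/\Lambda.
\]
\end{lemma}
{\it Proof:} Consider a node $S$ at which Rule 3 is used. Let $S_0$ consist of its indices that are dominant on every pair. This set is empty or a single atom. Hence
\[
\Phi(S)=|F(S_0)|+\Phi(S\setminus S_0)\le|F(S)|+2\Phi(S\setminus S_0).
\]
Since Rule 1 failed, $\Phi(S\setminus S_0)>\Phi(S)/3>0$. The $\binom Q2$ sets $S_B$ cover $S\setminus S_0$, so the chosen window satisfies
\begin{equation}\label{eq:window}
\Phi(S_B)\ge\Phi(S)/(2Q^2)>0.
\end{equation}
The indices of a child $S'\subseteq S_B$ share a nondominant value on some pair, so $|S'|<\theta|S|$. Writing $h(S)=\lfloor2\ln|S|/\ln n\rfloor$, we get $0\le h(S')\le h(S)-1$.

We claim that, for each node $S$ at which a rule is applied, the sum of $|F|$ over the leaves of its subtree is at least $\Phi(S)/(3(2Q^2)^{h(S)})$. We use induction on $|S|$. For Rule 1 the claim is immediate. For Rule 2 it follows because $\Phi$ is additive and $h(\cdot)$ does not increase. For Rule 3 it follows from \eqref{eq:window} and the drop in $h(\cdot)$. At the root, the claim is the stated inequality.

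Every internal node has at least two children. So there are fewer than $2m$ nodes, and each is processed in polynomial time. A path uses Rule 2 at most $\theta^{-1}\ln m$ times and Rule 3 at most $h$ times. Thus
\[
|U_S|\le2\sqrt n\ln m+2h\lceil n/Q\rceil\le2n^{5/6}+\kappa n/4+2h\le\kappa n.
\]
This proves the lemma. \qed

\subsection{Our method: keeping the best branch}
Algorithm~\ref{alg} tries all leaves. Its analysis compares a leaf in which a label is overrepresented with one in which it is underrepresented. The two label frequencies are distinct fractions, so they can be close only if the product of the leaf sizes is large.

\begin{algorithm2e}[ht]
\caption{Best-branch summarization}\label{alg}
\KwData{A labeled dataset and a compression ratio $\kappa$}
\KwResult{A set of at most $\kappa n$ vertices}
\For{each label $c$}{
Build the tree for $F_c$ by Rules 1--3\;
Record $U_S$ for each leaf $S$\;
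}
\Return{a recorded set with the largest value of $\II$}\;
\end{algorithm2e}

\begin{theorem}[Matching approximation guarantees]\label{thm:alg}
Suppose that $\ln m\le n^{1/3}$ and that $n$ is large in terms of $\kappa$. Algorithm~\ref{alg} runs in polynomial time and returns a feasible $U$ with
\[
\II(U)\ge\frac{\II(V)}{16|\CC|(\Lambda m)^{3/2}}.
\]
If the dataset is balanced, then also $\II(U)\ge\II(V)/(4|\CC|^2\Lambda m)$. Since $\OPT\le\II(V)$, the approximation ratios are $O(m^{3/2})$ and $O(m)$, respectively, when $m\le n^A$ for a fixed $A$.
\end{theorem}
{\it Proof:} We may assume $\II(V)>0$. Every atom $S$ has $|F_c(S)|\le|S|$ and $|S|\ge1$. So $F_c(S)^2/|S|$ is at most $|F_c(S)|^{3/2}$, and also at most $|F_c(S)|$. By \eqref{eq:upper},
\begin{equation}\label{eq:full}
\II(V)\le\sum_c\frac{\Phi_c^{3/2}}{m\pi_c}\qquad\text{and}\qquad\II(V)\le\sum_c\frac{\Phi_c}{m\pi_c}.
\end{equation}
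Choose $c$ maximizing $\Phi_c^{3/2}/\pi_c$. Write $F=F_c$, $\pi=\pi_c$ and $d=\Phi_c/(2\Lambda m)>0$.

The discrepancies of the leaves sum to zero. By Lemma~\ref{lem:tree}, the positive ones sum to at least $dm$ and the negative ones to at most $-dm$. The leaf sizes sum to $m$, so there are leaves $S_+$ and $S_-$ with
\[
x_+:=\frac{F(S_+)}{|S_+|}\ge d,\qquad x_-:=-\frac{F(S_-)}{|S_-|}\ge d.
\]
Label $c$ has frequencies $\pi+x_+$ and $\pi-x_-$ in these leaves. In particular $d\le\pi$. These frequencies are distinct fractions with denominators $|S_+|$ and $|S_-|$, so
\[
|S_+||S_-|\ge\frac1{x_++x_-}.
\]
By \eqref{eq:lower}, the output satisfies $\II(U)\ge|S_\pm|x_\pm^2/(2m(\pi+x_\pm))$ for both signs. Multiplying the two bounds gives
\[
\II(U)^2\ge\frac1{4m^2}\cdot\frac{x_+x_-}{x_++x_-}\cdot\frac{x_+}{\pi+x_+}\cdot\frac{x_-}{\pi+x_-}\ge\frac1{4m^2}\cdot\frac d2\cdot\Big(\frac d{2\pi}\Big)^2.
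\]
Therefore
\[
\II(U)\ge\frac{1}{16(\Lambda m)^{3/2}}\cdot\frac{\Phi_c^{3/2}}{m\pi},
\]
and the first claim follows from \eqref{eq:full}.

For a balanced dataset, $\pi=1/|\CC|$ and $c$ maximizes $\Phi_c$. The discrepancy $F(S_-)$ is a nonzero integer multiple of $\pi$. So \eqref{eq:lower} gives
\[
\II(U)\ge\frac{|F(S_-)|\,x_-}{2m\pi}\ge\frac d{2m}=\frac{\Phi_c}{4\Lambda m^2},
\]
while \eqref{eq:full} gives $\II(V)\le|\CC|^2\Phi_c/m$. \qed

\medskip
The exponents persist for unrestricted $m$. Fix $\lambda\ge3$. If $n\ge(\ln m)^\lambda$ and $n$ is large, then $\ln(2Q^2)\le(2/\lambda)\ln n+O(1)$, so $\Lambda\le3m^{5/\lambda}$. In the remaining cases, exhaustive search over all $2^n$ sets takes quasi-polynomial time. Thus the ratios $O(m^{3/2+\varepsilon})$ in general and $O(m^{1+\varepsilon})$ for balanced data are achievable in quasi-polynomial time for every $m$.

\section{Dependence on the compression ratio}\label{sec:ratio}
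In Theorem~\ref{thm:hard}(b), the compression ratio shrinks with $\varepsilon$. We now show that this is necessary, and we find the order of the dependence.

\begin{theorem}[Information retained without label noise]\label{thm:ratio}
Consider balanced noiseless datasets with binary labels.
\begin{enumerate}
\item[(a)] Fix $\kappa$ and $A\ge1$, and put $\gamma=1/(3+2\log_2(4/\kappa))$. For $m\le n^A$ and large $n$, a randomized polynomial-time algorithm finds a feasible $U$ with $\mathbb{E}\,\II(U)=\Omega(m^{-1+\gamma})$.
\item[(b)] There is an absolute constant $b$ such that, for each small enough fixed $\kappa$, distinguishing $\OPT=\ln2$ from $\OPT\le m^{-1+b/\log_2(1/\kappa)}$ is NP-hard under randomized reductions, with $m\le n^{O(1)}$.
\end{enumerate}
\end{theorem}
{\it Proof:} \emph{Part (a).} Put $a=2\log_2(4/\kappa)$, so that $\gamma=1/(a+3)$. Let $g$ be the number of atoms.

Suppose first that $g\le m^{1-\gamma}$. Here $\Phi_1=m/2$. Lemma~\ref{lem:tree} and the Cauchy--Schwarz inequality give $\sum_S F(S)^2/|S|\ge m/(4\Lambda^2)$, where the sum is over at most $g$ leaves. By \eqref{eq:lower}, Algorithm~\ref{alg} achieves $\II(U)\ge1/(8\Lambda^2g)$, which suffices.

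Now suppose that $g>m^{1-\gamma}$. We work with the $g$ distinct attributed graphs, and count cell sizes without multiplicity. A graph is \emph{isolated} if it is alone in its cell. Each isolated graph contributes at least $(\ln2)/m$ to the MI. Put $y_0=g^{1/(a+2)}\ge m^\gamma$. It suffices to isolate $\Omega(y_0)$ graphs in expectation.

Let $R$ be a uniformly random set of $\lfloor\kappa n/2\rfloor$ vertices. Among any $y\le g$ distinct graphs, one can be singled out using at most $\log_2y$ vertex pairs. This is the usual halving argument: take a pair on which the remaining graphs disagree, keep those with a least frequent value, and repeat. For large $n$, the set $R$ contains these pairs with probability at least $(\kappa/4)^{2\log_2y}=y^{-a}$. Hence, if a set $U'$ has cells of sizes $y_1,\dots,y_p$, the expected number of graphs in these cells isolated by $U'\cup R$ is at least
\begin{equation}\label{eq:isolate}
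\sum_{j=1}^py_j^{-a}\ge p\Big(\frac{p}{y_1+\dots+y_p}\Big)^a,
\end{equation}
by convexity. It remains to choose $U'$ with $|U'|\le\kappa n/2$.

Divide $V$ into $Q'=\lceil32A/\kappa\rceil$ nearly equal blocks, and define windows as before. For each graph $z$, start with $W=\emptyset$. While adding some window to $W$ shrinks the cell of $z$ by a factor greater than $\sqrt n$, add one such window. Since $g\le n^A$, this happens at most $2A$ times. The final set $W(z)$ therefore has at most $\kappa n/4$ vertices. It is a union of blocks, so one set $W$ equals $W(z)$ for at least $2^{-Q'}g$ graphs. Call these graphs \emph{good}. Call a $W$-cell \emph{rich} if at least a fraction $2^{-Q'-1}$ of it is good. Rich cells contain at least $2^{-Q'-1}g$ graphs.

Let $S$ be a $W$-cell. By the stopping rule, the value of a good graph of $S$ on any window is shared by at least $|S|/\sqrt n$ graphs of $S$. So the good graphs of $S$ take at most $\sqrt n$ values on each window. Any $j$ distinct values can be separated by $j-1$ vertex pairs, chosen so that each new pair splits a remaining class. We can thus find a set $J(S)$ of at most $(Q')^2\sqrt n\le\kappa n/4$ vertices on which all good graphs of $S$ differ.

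If some rich cell has $|S|\ge y_0$, take $U'=W\cup J(S)$. This splits $S$ into $\Omega(|S|)$ cells, and \eqref{eq:isolate} is $\Omega(y_0)$. Otherwise take $U'=W$. There are then $\Omega(g/y_0)$ rich cells, each smaller than $y_0$, and \eqref{eq:isolate} is $\Omega(g/y_0^{a+1})=\Omega(y_0)$.

\emph{Part (b).} By Lemma~\ref{lem:cover}, $\mathrm{Cover}(\kappa,2^{-j})$ is NP-hard for $j=\lfloor\alpha'\log_2(1/\kappa)\rfloor\ge1$. Put $t=\lceil\log_2n\rceil$ and $M=2^{jt}$. Choose $M$ independent uniform $t$-subsets of $[K]$ as tests, and form the parity dataset. Its size is $m=2^{(j+1)t}$. In the Yes case, $\OPT=\ln2$.

In the No case, a fixed feasible $U$ covers each test with probability at most $2^{-jt}=1/M$. It covers $n$ or more tests with probability at most $\binom MnM^{-n}\le1/n!$. So with probability at least $1-2^n/n!$, every feasible $U$ covers fewer than $n$ tests. Then \eqref{eq:parity} gives $\OPT\le2^t/M=m^{-1+2/(j+1)}$, and we may take $b=2/\alpha'$. \qed

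\section{Conclusion}
We have strengthened the NP-hardness theorem of~\cite{NMS} to approximation thresholds with matching algorithms. Unless $\mathrm{P}=\mathrm{NP}$, the best exponent valid for all fixed compression ratios on datasets of polynomial size is $3/2$, and the best ratio for balanced classes is $\Theta(m)$. The difference between the two is arithmetic: the hard instances for the exponent $3/2$ have class frequencies that differ by only $1/(M+1)$, which is roughly $m^{-1/2}$.

{\bf Looking ahead} -- The exact exponent for unbalanced data at a given $\kappa$ remains open, as does the constant in Theorem~\ref{thm:ratio}. It would also be useful to find the thresholds for summaries of size $n^{1-\Omega(1)}$, and for data whose information lies only in the vertex attributes.

\begin{thebibliography}{99}
\bibitem{NMS} S.~Neshatfar, A.~Magner, and S.~Yasaei Sekeh, ``Promise and limitations of supervised optimal transport-based graph summarization via information theoretic measures,'' arXiv:2305.07138, 2023.
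\bibitem{Chen} L.~Chen, H.~Esfandiari, G.~Fu, V.~S. Mirrokni, and Q.~Yu, ``Feature cross search via submodular optimization,'' arXiv:2107.02139, 2021.
\bibitem{BKST} G.~Blanc, C.~Koch, C.~Strassle, and L.-Y. Tan, ``A strong composition theorem for junta complexity and the boosting of property testers,'' arXiv:2307.04039, 2023.
\bibitem{KST} C.~Koch, C.~Strassle, and L.-Y. Tan, ``Superpolynomial lower bounds for decision tree learning and testing,'' arXiv:2210.06375, 2022.
\bibitem{Hirahara} S.~Hirahara, ``NP-hardness of learning programs and partial MCSP,'' in \emph{Proc. FOCS}, 2022.
\bibitem{Kortsarz} G.~Kortsarz, ``On the hardness of approximating spanners,'' \emph{Algorithmica}, vol.~30, pp.~432--450, 2001.
\bibitem{Zuckerman} D.~Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol.~3, pp.~103--128, 2007.
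\bibitem{WY} A.~Wigderson and A.~Yehudayoff, ``Population recovery and partial identification,'' in \emph{Proc. FOCS}, 2012.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, pp.~501--555, 1998.
\bibitem{Raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, pp.~763--803, 1998.
\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, pp.~634--652, 1998.
\end{thebibliography}

\end{document}
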